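\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sM}{\mathsf M}
\newcommand{\sN}{\mathsf N}
\newcommand{\sZ}{\mathscr Z}
\newcommand{\grad}{\nabla_{\Sph^2}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title[Harmonic cutoffs for spherical ESPRIT]{The Exact Generic Cutoff for Spherical ESPRIT\\
and Cutoffs for Every Point Cloud}
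\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Whole-sphere generator ESPRIT locates $s$ distinct points in the unit ball by solving a linear system. The system is built from the harmonics of degree at most $K+1$ of their spherical Fourier signal subspace at one wavenumber. Fannjiang proved that it has full column rank $3s$ for generic clouds when $K\ge s$. We compute the generic rank: for every $K\ge1$, every $s$ and every wavenumber, it equals $\min\{3s,\,2K^2+6K+3\}$. The least generic cutoff is therefore about $\sqrt{3s/2}$, and below it the system is rank deficient for every cloud.

We also treat clouds that are not generic. For each cloud, $K\ge s$ gives full rank outside a discrete set of wavenumbers, and no smaller cutoff does so for all clouds. The cutoff $K\ge2s+2\sqrt{(s+2)^3/3}$ gives full rank for all clouds at all wavenumbers, while any cutoff with this property is at least $2s$. The results concern exact data and rank, not conditioning.
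\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:introduction}

A subspace method on a spherical aperture can use only finitely many harmonics of its data. This paper asks how many are needed by the whole-sphere generator ESPRIT of Fannjiang \cite{fannjiang}.

Fix a wavenumber $\kappa>0$. Let $\Omega_s$ be the set of ordered clouds $X=(x_1,\ldots,x_s)$ of distinct points in the open unit ball of $\R^3$. The atoms and their synthesis operator are
\[
 \varphi_x(\omega)=e^{i\kappa\omega\cdot x},\quad \omega\in\Sph^2,
 \qquad
 \Phi_Xc=\sum_{j=1}^sc_j\varphi_{x_j}.
\]
Write $\mu$ for normalized surface measure and $\cY_\ell$ for the spherical harmonics of degree $\ell$. Let $\Pi_K$ be the orthogonal projection onto $\cH_K=\cY_0\oplus\cdots\oplus\cY_K$, applied componentwise to vector fields. The data are the columns of $Q_L=\Pi_L\Phi_XR$, where $R\in GL(s,\C)$ is unknown.

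The angular momentum $\cL=-i\,\omega\times\grad$ preserves each degree and satisfies $\cL\varphi_x=\kappa(\omega\times x)\varphi_x$. For $L\ge K+1$ this leads to the \emph{guarded system} of \cite[Theorem~6.1]{fannjiang},
\begin{equation}
\label{eq:guarded}
 \cL\,\Pi_KQ_L=\kappa\sum_{r=1}^3\Pi_K\bigl[(\omega\times e_r)Q_L\bigr]\Psi_r,
 \qquad
 \Psi_r=R^{-1}\diag(x_{1,r},\ldots,x_{s,r})R.
\end{equation}
The method solves \eqref{eq:guarded} for the three matrices $\Psi_r$ and reads $X$ from their joint spectrum. The solution is unique exactly when the \emph{guarded block}
\begin{equation}
\label{eq:block}
 B_K(X):(\C^3)^s\longrightarrow\cH_K^3,
 \qquad
 B_K(X)b=\Pi_K\Bigl(\omega\times\sum_{j=1}^sb_j\varphi_{x_j}\Bigr),
\end{equation}
has rank $3s$ (Proposition~\ref{prop:duality}). We call a property \emph{generic} if it holds on a dense open subset of $\Omega_s$ whose complement has measure zero.

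Fannjiang shows that the untruncated block is injective for every cloud, and that $K\ge s$ gives rank $3s$ generically \cite[Theorems~4.2 and~6.6]{fannjiang}. Counting rows gives only the necessary condition $(K+1)^2\ge s$, and he leaves the sharp cutoff undetermined. Our main result is that, for $K\ge1$ and generic $X$,
\begin{equation}
\label{eq:main}
 \rank B_K(X)=\min\{3s,d_K\},\qquad d_K:=2K^2+6K+3,
\end{equation}
and that no cloud has larger rank. For the $125$-point clouds considered in \cite{fannjiang}, the generic cutoff falls from $125$ to $13$. The number of input coefficients per column needed for full rank falls from $16129$ to $225$.

Special clouds can need more harmonics. Table~\ref{tab:cutoffs} lists the three regimes that we treat.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}p{0.11\textwidth}p{0.23\textwidth}p{0.23\textwidth}p{0.35\textwidth}@{}}
\toprule
Clouds & Wavenumbers & Known from \cite{fannjiang} & This paper\\
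\midrule
Generic & Any fixed $\kappa$ & $K\ge s$ suffices & If and only if $2K^2+6K+3\ge3s$\\[2pt]
All & Outside a discrete set depending on $X$ & No explicit cutoff & If and only if $K\ge s$\\[2pt]
All & All & Untruncated system; $K=s=1$ can fail & $K\ge2s$ is necessary;\newline $K\ge2s+2\sqrt{(s+2)^3/3}$ suffices\\
\bottomrule
\end{tabular}
\caption{Conditions on $K\ge1$ for the guarded block to have rank $3s$.}
\label{tab:cutoffs}
\end{table}

\section{Related literature and contributions}

ESPRIT goes back to Roy and Kailath \cite{roykailath}. Algebraic recovery of points \emph{on} the sphere from finitely many harmonic coefficients is studied by Dokmani\'c and Lu \cite{dokmaniclu} and by Kunis, M\"oller and von der Ohe \cite{kunis}. In that setting the coefficients are polynomials in the unknowns. For points in the ball they contain the spherical Bessel factors $j_\ell(\kappa|x_j|)$. Fannjiang and Nguyen \cite{fannjiangnguyen} analyze MUSIC for this model under a separation condition. The closest earlier work is \cite{fannjiang}, which introduces \eqref{eq:guarded} and obtains $K\ge s$ from a collinear test configuration. Theorem~\ref{thm:discrete} below shows that such a configuration cannot give a smaller cutoff.

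Formula \eqref{eq:main} is a maximal-rank statement of the kind proved for polynomials by Alexander and Hirschowitz \cite{AH}. Our starting point is the stationarity argument of \AA dlandsvik \cite{adlandsvik} and Nenashev \cite{nenashev}, in the equivariant form given by Blomenhofer and Casarotti \cite[Lemma~3.2]{BC}; see also \cite{BC2}. Lemma~\ref{lem:stationarity} is their exchange argument, rewritten for real-analytic fields. Their theorem assumes an irreducible module and leaves a short range of $s$ undecided. Our module has $2K+1$ irreducible summands. We replace irreducibility by an analysis of the stabilizer of a point. We settle the undecided value of $s$ by letting points collide, a standard device in interpolation theory.

The results for arbitrary clouds use three further known ideas. Separating point sources by the harmonic polynomials $(\zeta\cdot x)^\ell$, with $\zeta\cdot\zeta=0$, is the method of El Badia and Ha-Duong \cite{elbadia}; see also \cite{moradifam}. The dimension count for Theorem~\ref{thm:uniform} is modeled on the Bernstein filtration of $D$-module theory \cite{coutinho}. Its one-variable ingredient is the usual integration by parts for a semiclassical weight. The basic case of that weight is the weight $e^{itu}$ of the kissing polynomials \cite{kissing}.

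\subsection{Contributions of this paper}

\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item \textbf{Exact generic rank.}
Formula \eqref{eq:main} holds for all $K\ge1$, $s\ge1$ and $\kappa>0$, with no exceptional cases. It determines the least generic cutoff (Theorem~\ref{thm:main}, Corollary~\ref{cor:recovery}).

\item \textbf{The two-multiplier criterion.}
The sufficient rank test used in \cite{fannjiang} holds generically if and only if $(K+1)^2\ge2s$ (Theorem~\ref{thm:pair}).

\item \textbf{Every cloud at almost every wavenumber.}
For each cloud, $K\ge s$ gives full rank outside a discrete set of wavenumbers. Clouds on a line through the origin require this cutoff (Theorem~\ref{thm:discrete}).

\item \textbf{Every cloud at every wavenumber.}
An explicit cutoff of order $s^{3/2}$, independent of $\kappa$ and of the separation, gives full rank for all clouds of distinct points. The lower bound we prove is $2s$, so this cutoff is not shown to be sharp (Theorem~\ref{thm:uniform}).
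\end{enumerate}

\subsection{Organization}
Section~\ref{sec:multipoles} turns the rank problem into an interpolation problem for vector fields. Section~\ref{sec:generic} solves it at generic points, and Section~\ref{sec:every} treats arbitrary clouds. Section~\ref{sec:outlook} lists what remains open. The appendix proves a lemma on a single atom.

\section{Guarded blocks and multipole interpolation}
\label{sec:multipoles}

The rows of the guarded block are values of electromagnetic multipole fields at the targets. We identify these fields and record the properties needed later.

The dot product on $\C^3$ is bilinear throughout. For a scalar or vector density $h$, put
\[
 \cE h(y)=\int_{\Sph^2}h(\omega)e^{i\omega\cdot y}\,d\mu(\omega),\qquad y\in\R^3.
\]
The map $\cE$ is injective, being the Fourier transform of $h\,d\mu$, and its values are entire functions. If $Y\in\cY_\ell$ extends to the homogeneous harmonic polynomial $H_Y$, the Funk--Hecke formula \cite{coltonkress} gives
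\begin{equation}
\label{eq:funk}
 \cE Y(y)=i^\ell\,\frac{j_\ell(|y|)}{|y|^\ell}\,H_Y(y)
 =c_\ell H_Y(y)\bigl(1+O(|y|^2)\bigr),
 \qquad c_\ell=\frac{i^\ell}{(2\ell+1)!!}.
\end{equation}
Define
\[
 W_K=\{\cE(g\times\omega):g\in\cH_K^3\}.
\]

\begin{proposition}
\label{prop:duality}
The rank of $B_K(X)$ equals the rank of the evaluation map
\[
 W_K\longrightarrow(\C^3)^s,\qquad E\longmapsto\bigl(E(\kappa x_j)\bigr)_{j=1}^s.
\]
Let $L\ge K+1$. The system \eqref{eq:guarded} has a unique solution if and only if this rank is $3s$. In that case $\Pi_L\Phi_X$ is injective.
\end{proposition}

\begin{proof}
For $g\in\cH_K^3$,
\[
 \int g\cdot B_K(X)b\,d\mu=\sum_jb_j\cdot\cE(g\times\omega)(\kappa x_j).
\]
The pairing on the left is nondegenerate on $\cH_K^3$, because this space is closed under conjugation. This proves the first claim.

Since $\omega_r\cH_K\subset\cH_L$, we have $\Pi_K\omega_r\Pi_L=\Pi_K\omega_r$. Hence, for $z_1,z_2,z_3\in\C^s$,
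\[
 \sum_r\Pi_K[(\omega\times e_r)Q_L]z_r=B_K(X)b,\qquad b_{j,r}=(Rz_r)_j.
\]
As $R$ is invertible, uniqueness is equivalent to injectivity of $B_K(X)$. Finally, if $\Pi_L\Phi_Xc=0$, then $b_j=c_je_1$ defines a null vector of $B_K(X)$.
\end{proof}

The group $O(3)$ acts on vector fields by $(\gamma E)(y)=\gamma E(\gamma^{-1}y)$. For $\ell\ge1$, the regular magnetic and electric multipoles of degree $\ell$ form the spaces
\[
 \sM_\ell=\cE(\omega\times\grad\cY_\ell),\qquad \sN_\ell=\cE(\grad\cY_\ell).
\]
Each is $O(3)$-invariant and has dimension $2\ell+1$. The fields are divergence free because their densities are tangent to the sphere. Let $\cA$ be the $11$-dimensional space of divergence-free affine fields $\R^3\to\C^3$.

\begin{proposition}
\label{prop:multipoles}
The following statements hold.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item $W_K=\bigoplus_{\ell=1}^{K+1}\sM_\ell\oplus\bigoplus_{\ell=1}^{K}\sN_\ell$. In particular, $\dim W_K=(K+1)(K+3)+K(K+2)=d_K$.
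\item The map $E\mapsto y\cdot E(y)$ annihilates $\sM_\ell$ and sends $\sN_\ell$ bijectively onto $\cE\cY_\ell$.
\item The first-order Taylor polynomial at the origin sends $\sN_1$, $\sM_1$ and $\sN_2$ bijectively onto the constant, skew linear and traceless symmetric linear fields, respectively. These three spaces have direct sum $\cA$. The Taylor polynomial vanishes on all other $\sM_\ell$ and $\sN_\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $Y\in\cY_\ell$, consider the vector spherical harmonics
\[
 v^-=\grad Y+\ell Y\omega,\qquad
 v^0=\omega\times\grad Y,\qquad
 v^+=\grad Y-(\ell+1)Y\omega.
\]
They are the restrictions to the sphere of $\nabla H_Y$, $y\times\nabla H_Y$ and $\nabla(|y|^{-2\ell-1}H_Y)$. Their components therefore lie in $\cY_{\ell-1}$, $\cY_\ell$ and $\cY_{\ell+1}$, respectively.

Take $v^-$ for $1\le\ell\le K+1$, $v^0$ for $1\le\ell\le K$, and $v^+$ for $0\le\ell\le K-1$. As $Y$ runs through an orthonormal basis, the nonzero fields among $\grad Y$, $\omega\times\grad Y$ and $Y\omega$ are mutually orthogonal. So the three families span a subspace of $\cH_K^3$ of dimension
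\[
 (K+1)(K+3)+K(K+2)+K^2=3(K+1)^2,
\]
which is all of $\cH_K^3$. Since $v^\pm\times\omega=-\omega\times\grad Y$ and $v^0\times\omega=\grad Y$, statement (i) follows.

For a tangent density $h$, integration by parts gives $y\cdot\cE h(y)=i\,\cE(\operatorname{div}_{\Sph^2}h)(y)$. The surface divergences of $\omega\times\grad Y$ and $\grad Y$ are $0$ and $-\ell(\ell+1)Y$. This proves (ii).

Finally, $(2\ell+1)\grad Y=(\ell+1)v^-+\ell v^+$. Applying \eqref{eq:funk} componentwise yields
\[
 \cE(\omega\times\grad Y)=c_\ell\,y\times\nabla H_Y+O(|y|^{\ell+2}),
 \qquad
 \cE(\grad Y)=\frac{(\ell+1)c_{\ell-1}}{2\ell+1}\nabla H_Y+O(|y|^{\ell+1}),
\]
and (iii) follows.
\end{proof}

Thus $\rank B_K(X)\le d_K$ for every cloud, although the block has $3(K+1)^2$ rows.

\section{Exact generic rank}
\label{sec:generic}

We add generic points one at a time and follow the gain in rank. Symmetry prevents a deficient gain from occurring twice. This leaves one ambiguous case, which we resolve by an explicit choice of points.

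\subsection{Stationary rank increments}

Let $V$ be a finite-dimensional complex space of real-analytic maps $\R^3\to\C^q$. For $Z\in(\R^3)^s$, let $V_Z$ be the subspace of maps vanishing at all entries of $Z$, and put $V_Z(y)=\{E(y):E\in V_Z\}$. Define
\[
 r_s(V)=\max_Z\,(\dim V-\dim V_Z),\qquad r_0(V)=0,\qquad \rho_s=r_s(V)-r_{s-1}(V).
\]
The minors of the evaluation matrix are real analytic in $Z$. The maximum is therefore attained outside a closed null set, and
\[
 \dim V_Z(y)=\rho_{s+1}\qquad\text{for almost every }(Z,y)\in(\R^3)^s\times\R^3.
\]
It follows that $q\ge\rho_1\ge\rho_2\ge\cdots$, and that $\rho_{s+1}=0$ only when $r_s(V)=\dim V$. In particular,
\begin{equation}
\label{eq:scalar}
 \rho_1\le1\quad\Longrightarrow\quad r_s(V)=\min\{s,\dim V\}.
\end{equation}

\begin{lemma}
\label{lem:stationarity}
Suppose that $\rho_{s+1}=\rho_{s+2}=\rho$ for some $s\ge0$. Then $\dim V_Z\ge2\rho$ for all $Z\in(\R^3)^s$. For almost every $y$, there is a subspace $F(y)\subset\C^q$ of dimension $\rho$ such that $V_Z(y)=F(y)$ for almost every $Z$.

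If $\gamma\in O(3)$ fixes such a point $y$, and $V$ is invariant under $E\mapsto SE(\gamma^{-1}\,\cdot)$ for some $S\in GL(q,\C)$, then $SF(y)=F(y)$.
\end{lemma}

\begin{proof}
First, $\dim V_Z\ge\dim V-r_s(V)\ge\rho_{s+1}+\rho_{s+2}$. For almost every $(Z,z,y)$, the spaces $V_{(Z,z)}(y)\subset V_Z(y)$ have the same dimension and so coincide. The smaller one is symmetric in its $s+1$ points. Hence, almost everywhere, replacing any one entry of $Z$ by $z$ does not change $V_Z(y)$. After $s$ replacements we obtain $V_Z(y)=V_{Z'}(y)$ for almost every $(Z,Z',y)$. Fubini's theorem now defines $F(y)$. The last claim holds because $SV_Z(y)=V_{\gamma Z}(y)$ and $Z\mapsto\gamma Z$ preserves measure.
\end{proof}

Call a vector field \emph{tangential} if $y\cdot E(y)=0$ for all $y$.

\begin{proposition}
\label{prop:invariant}
Let $V$ be a finite-dimensional $O(3)$-invariant space of real-analytic divergence-free fields on $\R^3$. Let $T$ be its subspace of tangential fields, and put $m=\dim T$ and $n=\dim V-m$.
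\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item $r_s(T)=\min\{2s,m\}$ for all $s$.
\item If $m<2n+4$ and $3\nmid\dim V$, then $r_s(V)=\min\{3s,\dim V\}$ for all $s$.
\end{enumerate}
\end{proposition}

\begin{proof}
The stabilizer of $y\ne0$ is a copy of $O(2)$. Under it, $\C^3$ splits into two inequivalent irreducible pieces, $\C y$ and $y^\perp$; the reflections make $y^\perp$ irreducible over $\C$. So $\C y$ is the only invariant line and $y^\perp$ is the only invariant plane.

Suppose that $\rho_{s+1}=\rho_{s+2}=1$ for $V$. By Lemma~\ref{lem:stationarity}, Fubini's theorem and continuity, for almost every $Z$ the nonzero space $V_Z$ consists of radial fields. For a radial divergence-free field, $|y|^2E(y)$ is constant along each ray from the origin. It tends to zero at the origin, so $E=0$. This contradiction shows that the increment $1$ occurs at most once. The same argument applies to $T$, whose increments are at most $2$. This proves (i).

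Now suppose that $\rho_{s+1}=\rho_{s+2}=2$ for $V$. In the same way, for almost every $Z\in(\R^3)^s$ we have $V_Z\subset T$, and thus $V_Z=T_Z$. This space has dimension at least $4$, so (i) gives $\dim V_Z=m-2s\ge4$. On the other hand, $\dim V_Z\ge m+n-3s$, which forces $s\ge n$. Therefore $m\ge2n+4$.

If $m<2n+4$, the nonzero increments of $V$ thus consist of $3$'s followed by one of the tails $\emptyset$, $(1)$, $(2)$ or $(2,1)$. When $3\nmid\dim V$, the tail is $(1)$ or $(2)$, and (ii) follows.
\end{proof}

\subsection{The guarded block}

When the dimension is divisible by $3$, symmetry alone does not exclude the tail $(2,1)$. That tail occurs for $W_0=\sM_1$, which is why we assume $K\ge1$. The next lemma is used to exclude it for $K\ge6$.

\begin{lemma}
\label{lem:tetrahedron}
Let $P:\R^3\to\C^3$ be a polynomial field that is not affine. There are four points at which evaluation maps $\cA\oplus\C P$ bijectively onto $(\C^3)^4$.
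\end{lemma}

\begin{proof}
Choose a coordinate vector $e$ such that $e\cdot P$ is not affine. Choose noncollinear points $y_1,y_2,y_3$ in the plane $e\cdot y=0$. An affine field is divergence free after adding a suitable multiple of $(e\cdot y)e$. So the fields of $\cA$ take arbitrary values at these three points. Those vanishing there are the fields $(e\cdot y)a$ with $a\cdot e=0$.

Subtract an element of $\cA$ from $P$ to obtain a field $\widetilde P$ vanishing at $y_1,y_2,y_3$. The polynomial $e\cdot\widetilde P$ is not affine, hence not zero. Choose $y_4$ with $e\cdot y_4\ne0$ and $e\cdot\widetilde P(y_4)\ne0$. A field of $\cA\oplus\C P$ that vanishes at the first three points has the form $(e\cdot y)a+c\widetilde P$ with $a\cdot e=0$. If it also vanishes at $y_4$, its $e$-component gives $c=0$, and then $a=0$. Evaluation is thus injective between spaces of dimension $12$.
\end{proof}

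\begin{theorem}
\label{thm:main}
Let $\kappa>0$, $K\ge1$ and $s\ge1$. For every $X\in\Omega_s$,
\[
 \rank B_K(X)\le\min\{3s,\;2K^2+6K+3\},
\]
and equality holds for generic $X$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:duality} and~\ref{prop:multipoles}, it suffices to prove $r_s(W_K)=\min\{3s,d_K\}$. This rank is then attained outside a closed null subset of $(\R^3)^s$, and hence generically on the open set $\kappa\Omega_s$.

The tangential subspace of $W_K$ is $T=\bigoplus_{\ell=1}^{K+1}\sM_\ell$. In the notation of Proposition~\ref{prop:invariant},
\[
 m=(K+1)(K+3),\qquad n=K(K+2),\qquad 2n+4-m=K^2+1>0.
\]
Since $d_K\equiv2K^2\pmod3$, that proposition proves the theorem when $3\nmid K$.

Let $3\mid K$, and put $s_0=d_K/3$. It is enough to find $s_0$ points at which no nonzero field of $W_K$ vanishes. Evaluation at these points is then bijective. Deleting points gives rank $3s$ for $s<s_0$, and adding points gives rank $d_K$ for $s>s_0$.

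\emph{The case $K=3$.} Here $s_0=13$ and $m=24$. By \eqref{eq:scalar} and Proposition~\ref{prop:invariant}(i), there is $Z\in(\R^3)^{12}$ such that evaluation at $Z$ is injective both on the $12$-dimensional space $\cE(\cY_2\oplus\cY_3)$ and on $T$. Suppose that $E\in W_3$ vanishes at $Z$ and at the origin. By Proposition~\ref{prop:multipoles}(iii), $E$ has no component in $\sN_1$. So $y\cdot E(y)$ belongs to $\cE(\cY_2\oplus\cY_3)$ and vanishes at $Z$. It is therefore zero. Thus $E\in T$, and $E=0$.

\emph{The case $K\ge6$.} The fields of $W_K$ with zero first-order Taylor polynomial at the origin form the invariant space
\[
 V=\bigoplus_{\ell=2}^{K+1}\sM_\ell\oplus\bigoplus_{\ell=3}^{K}\sN_\ell,
 \qquad \dim V=d_K-11=3(s_0-4)+1.
\]
Its parameters are $m'=m-3$ and $n'=n-8$, so $2n'+4-m'=K^2-12>0$. Proposition~\ref{prop:invariant}(ii) gives $Z\in(\R^3)^{s_0-4}$ such that evaluation of $V$ at $Z$ is onto and $V_Z$ is spanned by one field $E_{12}\ne0$. The lowest nonzero Taylor term $P$ of $E_{12}$ is homogeneous of some degree $k\ge2$.

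Take a basis $P_1,\ldots,P_{11}$ of $\cA$ consisting of three constant and eight linear fields. By Proposition~\ref{prop:multipoles}(iii), each $P_\nu$ is the first-order Taylor polynomial of a field in $W_K$. Subtracting an element of $V$ with the same values at $Z$, we obtain such a field $E_\nu$ that vanishes at $Z$. The space $(W_K)_Z$ has dimension $d_K-3(s_0-4)=12$, so $E_1,\ldots,E_{12}$ is a basis of it.

Let $y_1,\ldots,y_4$ be the points given by Lemma~\ref{lem:tetrahedron} for $P$. As $\varepsilon\to0$, the $12\times12$ evaluation determinant satisfies
\[
 \det\bigl[E_\nu(\varepsilon y_j)\bigr]=\varepsilon^{8+k}\bigl(c+O(\varepsilon)\bigr),
\]
where $c\ne0$ is the evaluation determinant of $P_1,\ldots,P_{11},P$ at $y_1,\ldots,y_4$. For small $\varepsilon>0$, the entries of $Z$ together with $\varepsilon y_1,\ldots,\varepsilon y_4$ are the required $s_0$ points.
\end{proof}

\begin{corollary}
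\label{cor:recovery}
Let $\kappa>0$, $K\ge1$ and $L\ge K+1$. If
\[
 K\ge\tfrac12\bigl(\sqrt{6s+3}-3\bigr),
\]
then for generic $X\in\Omega_s$ the range of $\Pi_L\Phi_X$ has dimension $s$. For every basis of this range, \eqref{eq:guarded} has a unique solution, and its joint spectrum is $X$. If the inequality fails, \eqref{eq:guarded} is not uniquely solvable for any cloud.
\end{corollary}

\begin{proof}
The inequality is equivalent to $d_K\ge3s$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:duality}.
\end{proof}

\subsection{The two-multiplier criterion}

The rank certificate in \cite[Section~6.1]{fannjiang} is injectivity of
\[
 A_K(X):\C^{2s}\longrightarrow\cH_K,\qquad
 A_K(X)(\alpha,\beta)=\Pi_K\sum_{j=1}^s(\alpha_j\omega_1+\beta_j\omega_2)\varphi_{x_j}.
\]
It implies injectivity of $B_K(X)$, and it is the statement proved there for $K\ge s$. Only cylindrical symmetry is available for this map, but that is enough.

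\begin{theorem}
\label{thm:pair}
Let $\kappa>0$, $K\ge0$ and $s\ge1$. For generic $X\in\Omega_s$,
\[
 \rank A_K(X)=\min\{2s,(K+1)^2\}.
\]
\end{theorem}

\begin{proof}
As in Proposition~\ref{prop:duality}, the rank is that of evaluation at $\kappa X$ on
\[
 V=\{(\partial_1u,\partial_2u):u=\cE g,\ g\in\cH_K\}.
\]
This space has dimension $(K+1)^2$, since $\partial_1\cE g=i\cE(\omega_1g)$ vanishes only for $g=0$. Its increments are at most $2$, so it suffices to exclude $\rho_{s+1}=\rho_{s+2}=1$ for all $s\ge0$.

Let $V^0\subset V$ be the subspace coming from zonal $g$. It has dimension $K+1$, and its values at any point span at most a line. Suppose that the increment $1$ repeats. By Lemma~\ref{lem:stationarity} and \eqref{eq:scalar}, we can fix $Z\in(\R^3)^s$ such that
\[
 V_Z(y)=F(y)\ \text{ for almost every }y,\qquad
 \dim V_Z\ge2,\qquad \dim V^0_Z=\max\{K+1-s,0\}.
\]
The space $V$ is invariant under reflection in any plane containing the $e_3$-axis. Hence the line $F(y)$ is spanned by $(-y_2,y_1)$ or by $(y_1,y_2)$. One of these alternatives holds on a set of positive measure. By analyticity, one of the identities
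\[
 (y_1\partial_1+y_2\partial_2)u=0,\qquad (y_1\partial_2-y_2\partial_1)u=0
\]
holds everywhere, for all $u$ with $(\partial_1u,\partial_2u)\in V_Z$.

The first identity makes $u$ constant on horizontal planes, so $V_Z=0$, which is false. The second makes $g$ zonal, so $V_Z=V^0_Z$. Then $K+1-s\ge2$ and $K+1-s\ge(K+1)^2-2s$. These inequalities give $K(K+1)\le s\le K-1$, which is impossible.
\end{proof}

The certificate thus needs $K$ of about $\sqrt{2s}$, whereas the block itself needs about $\sqrt{3s/2}$.

\section{Cutoffs for every point cloud}
\label{sec:every}

We now drop genericity. Both lower bounds in this section come from clouds on a line through the origin, which by rotation we take to be the $e_3$-axis.

By Proposition~\ref{prop:multipoles}(ii) and \eqref{eq:funk}, for $E\in W_K$ the function $t\mapsto e_3\cdot E(te_3)$ is a linear combination of the entire functions $j_\ell(t)/t$, $1\le\ell\le K$. Proposition~\ref{prop:duality} therefore shows that, for $x_j=(t_j/\kappa)e_3$,
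\begin{equation}
\label{eq:collinear}
 \rank\Bigl[\frac{j_\ell(t_j)}{t_j}\Bigr]_{1\le\ell\le K,\ 1\le j\le s}<s
 \quad\Longrightarrow\quad \rank B_K(X)<3s.
\end{equation}

\subsection{Outside a discrete set of wavenumbers}

\begin{theorem}
\label{thm:discrete}
Fix $X\in\Omega_s$.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item If $K\ge s$, then $\rank B_K(X)=3s$ for all but finitely many $\kappa$ in each bounded subinterval of $(0,\infty)$.
\item If $K<s$ and $X$ lies on a line through the origin, then $\rank B_K(X)<3s$ for every $\kappa>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is immediate from \eqref{eq:collinear}. For (i), let $\zeta\in\C^3$ be a null vector, meaning that $\zeta\ne0$ and $\zeta\cdot\zeta=0$. Then $(\zeta\cdot\omega)^\ell\in\cY_\ell$. Differentiating \eqref{eq:funk} gives
\[
 \cE\bigl[(\zeta\cdot\omega)^\ell\omega\bigr](y)
 =-i\ell c_\ell(\zeta\cdot y)^{\ell-1}\zeta+O(|y|^{\ell+1}).
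\]
Consequently, for $1\le\ell\le s$,
\begin{equation}
\label{eq:lowfrequency}
 \lim_{\kappa\to0}\kappa^{1-\ell}\int(\zeta\cdot\omega)^\ell B_K(X)b\,d\mu
 =-i\ell c_\ell\sum_{j=1}^s(\zeta\cdot x_j)^{\ell-1}\,\zeta\times b_j.
\end{equation}
A nonzero real vector is orthogonal to exactly two null lines. We can therefore choose two nonproportional null vectors $\zeta$ and $\zeta'$, each taking distinct values on the points $x_j$.

If the right side of \eqref{eq:lowfrequency} vanishes for both vectors and all $1\le\ell\le s$, the Vandermonde determinant gives $\zeta\times b_j=\zeta'\times b_j=0$. Thus $b=0$. The limiting system is injective, so $B_K(X)$ is injective for small $\kappa>0$. Some $3s\times3s$ minor is then a nonzero entire function of $\kappa$, and (i) follows.
\end{proof}

\subsection{At every wavenumber}

The exceptional wavenumbers do occur: \cite[Section~6.1]{fannjiang} has an example with $s=K=1$, which part (ii) of the next theorem extends to all $s$. To exclude them all, we apply differential operators to a hypothetical null vector until only one atom is left. The following lemma then gives a contradiction. It is proved in Appendix~\ref{app:one-atom}.

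\begin{lemma}
\label{lem:one-atom}
Let $y\in\R^3$ and $q\in\cH_n$. If $\Pi_{n+1}(q\,e^{i\omega\cdot y})=0$, then $q=0$.
\end{lemma}

\begin{theorem}
\label{thm:uniform}
Let $s\ge1$.
\begin{enumerate}[leftmargin=*,label=\textup{(\roman*)}]
\item Suppose that
\[
 K\ge2s+2\sqrt{(s+2)^3/3}.
\]
Then, for every $X\in\Omega_s$ and every $\kappa>0$, the $3s$ functions $\Pi_K(\omega_r\varphi_{x_j})$ are linearly independent. In particular, $A_K(X)$ and $B_K(X)$ are injective.
\item If $K\le2s-1$ and $\kappa$ exceeds the $s$-th positive zero of $j_s$, then $\rank B_K(X)<3s$ for some $X\in\Omega_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $y_j=\kappa x_j$ and $\psi_j=e^{i\omega\cdot y_j}$. Suppose that
\[
 f=\sum_{j=1}^sp_j\psi_j,\qquad \Pi_Kf=0,
\]
where the $p_j$ are linear forms in $\omega$, not all zero. The hypothesis on $K$ persists when $s$ decreases, so we may assume that every $p_j$ is nonzero. Let $n=\lfloor K/2\rfloor$, so that
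\begin{equation}
\label{eq:n}
 n-s+1>\sqrt{(s+2)^3/3}.
\end{equation}
We estimate the dimension of
\[
 \sZ=\Bigl\{(q_1,\ldots,q_s)\in\cH_n^s:\ \Pi_{n+1}\sum_jq_j\psi_j=0\Bigr\}
\]
from both sides. By Lemma~\ref{lem:one-atom}, an element of $\sZ$ is determined by $q_2,\ldots,q_s$. Hence
\begin{equation}
\label{eq:upper}
 \dim\sZ\le(s-1)(n+1)^2.
\end{equation}

For the lower bound we produce elements of $\sZ$ from $f$. For $a\in\C^3$, let $D_{a,l}=a\cdot(\cL-\omega\times y_l)$. Then
\begin{equation}
\label{eq:D}
 D_{a,l}(q\psi_j)=\Bigl(a\cdot\cL q+a\cdot\bigl(\omega\times(y_j-y_l)\bigr)\,q\Bigr)\psi_j.
\end{equation}
We let $D_{a,l}$ act on tuples $(q_j)$ by this formula. It raises the degrees of the coefficients by at most one. It also maps $\ker\Pi_\nu$ into $\ker\Pi_{\nu-1}$ for $\nu\ge1$. Multiplication by a linear form has the same two properties. For $k\le n-1$ we have $K-k\ge n+1$. So any product of $k$ such operators sends $(p_1,\ldots,p_s)$ into $\sZ\cap\cH_{k+1}^s$.

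The space $\cH_k$ consists of the restrictions of polynomials of degree at most $k$. With $\cR_k=\cH_k/\cH_{k-1}$, the associated graded ring is
\[
 \cR=\bigoplus_{k\ge0}\cR_k\cong\C[\zeta_1,\zeta_2,\zeta_3]/(\zeta\cdot\zeta).
\]
It is an integral domain, and $\dim\cR_k=2k+1$. For $d\in\R^3\setminus\{0\}$, put $\Lambda_d=\{a\cdot(\zeta\times d):a\in\C^3\}\subset\cR_1$. With products denoting linear spans, we claim that
\begin{equation}
\label{eq:pencil}
 \Lambda_d\,\cR_\nu=\cR_{\nu+1}\qquad(\nu\ge1).
\end{equation}
After a rotation, $\Lambda_d$ is spanned by $\zeta_1$ and $\zeta_2$. Every monomial of degree $\nu+1$ is divisible by one of them, except for $\zeta_3^{\nu+1}$, which equals $-(\zeta_1^2+\zeta_2^2)\zeta_3^{\nu-1}$ in $\cR$. This proves \eqref{eq:pencil}.

Fix $1\le j\le s$ and $j\le k\le n-1$. Apply the operator
\[
 g\,D_{a_1,1}\cdots D_{a_{j-1},j-1}
\]
to $(p_1,\ldots,p_s)$, where $g$ is a homogeneous polynomial of degree $k-j+1\ge1$. The result lies in $\sZ\cap\cH_{k+1}^s$. Since $\cL$ preserves degree, \eqref{eq:D} shows that its class in $\cR_{k+1}^s$ has $t$-th entry
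\[
 g(\zeta)\,p_t(\zeta)\prod_{l<j}a_l\cdot\bigl(\zeta\times(y_t-y_l)\bigr).
\]
This entry is zero for $t<j$. As $g$ and the $a_l$ vary, the entries with $t=j$ span $p_j\cR_k$, by \eqref{eq:pencil} and the distinctness of the points. That space has dimension $2k+1$, because $\cR$ is a domain.

These families are triangular in $j$. The image of $\sZ\cap\cH_{k+1}^s$ in $\cR_{k+1}^s$ therefore has dimension at least $\min\{k,s\}(2k+1)$. Summing over $k$, and using $n\ge s$, we obtain
\begin{equation}
\label{eq:lower}
 \dim\sZ\ge\sum_{j=1}^s\sum_{k=j}^{n-1}(2k+1)=sn^2-\sum_{j=1}^sj^2.
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $n^2-(s-1)(2n+1)\le\sum_jj^2$. Equivalently,
\[
 (n-s+1)^2\le s(s-1)+\sum_{j=1}^sj^2=\frac{2s^3+9s^2-5s}{6}.
\]
The right side is less than $(s+2)^3/3$, which contradicts \eqref{eq:n}. This proves the independence, and with it the injectivity of $A_K(X)$.

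If $B_K(X)b=0$, then $\Pi_K\sum_j\omega\cdot(b_j\times e)\,\varphi_{x_j}=0$ for every vector $e$. Hence $b_j\times e=0$ for all $j$ and $e$, and $b=0$.

(ii) Let $t_1,\ldots,t_s$ be the first $s$ positive zeros of $j_s$, and take $x_j=(t_j/\kappa)e_3$. Run the recurrence
\[
 j_{\ell-1}(t)+j_{\ell+1}(t)=\frac{2\ell+1}{t}\,j_\ell(t)
\]
in both directions from $\ell=s$. It shows that, for $1\le k\le s-1$, there are polynomials $\pi_{\pm k}$ of degree at most $k-1$ such that
\[
 j_{s\pm k}(t_j)=j_{s+1}(t_j)\,\pi_{\pm k}(1/t_j),\qquad j=1,\ldots,s.
\]
The row $\ell=s$ of the matrix in \eqref{eq:collinear} is zero. So all rows with $1\le\ell\le2s-1$ lie in the span of the $s-1$ vectors $\bigl(t_j^{-k}j_{s+1}(t_j)\bigr)_j$, $1\le k\le s-1$. The claim follows from \eqref{eq:collinear}.
\end{proof}

\section{Conclusion and prospects}
\label{sec:outlook}

For generic clouds, the guarded system is uniquely solvable as soon as the $d_K$ multipole equations are as numerous as the $3s$ unknowns in each column, provided that $K\ge1$. The cutoff $K=s$ is the exact threshold for a different question: full rank for every cloud outside a discrete set of wavenumbers. The lower bounds in this paper apply to the linear system \eqref{eq:guarded}. They do not rule out recovery from fewer harmonics by a nonlinear method.

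Two questions remain. First, the least cutoff valid for all clouds and all wavenumbers lies between $2s$ and $(2/\sqrt3+o(1))s^{3/2}$, and we have not determined its order. Second, the perturbation bound of \cite[Proposition~6.7]{fannjiang} requires a positive least singular value of the block. Our theorems make that bound applicable at the cutoffs and for the clouds described above, but they do not estimate the singular value. In particular, we do not claim that the minimal generic cutoff is numerically adequate for noisy data.

\appendix

\section{Proof of the one-atom lemma}
\label{app:one-atom}

\begin{proof}[Proof of Lemma~\ref{lem:one-atom}]
The case $y=0$ is trivial. Otherwise rotate so that $y=te_3$ with $t>0$, and suppose that $q\ne0$. Rotations about $e_3$ commute with $\Pi_{n+1}$ and with multiplication by $e^{it\omega_3}$. We may therefore replace $q$ by one of its nonzero azimuthal Fourier components:
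\[
 q=(\omega_1\pm i\omega_2)^mh(\omega_3),\qquad m\ge0,\quad h\ne0,\quad k:=\deg h\le n-m.
\]
Put $w(u)=(1-u^2)^me^{itu}$. For $0\le\nu\le k+1$, the function $(\omega_1\mp i\omega_2)^m\omega_3^\nu$ belongs to $\cH_{n+1}$. Testing against it gives
\[
 \int_{-1}^1u^\nu h(u)w(u)\,du=0,\qquad 0\le\nu\le k+1.
\]
By the Weierstrass theorem, not all moments of $hw$ vanish. Let $N\ge k+2$ be the order of the first nonzero moment, and put $v(u)=u^{N-k-2}$. Then
\[
 \frac{d}{du}\bigl[(1-u^2)h^2vw\bigr]=p\,h\,w,
\]
where
\[
 p=2(1-u^2)h'v+h\bigl[(1-u^2)v'-2(m+1)uv\bigr]+it(1-u^2)hv.
\]
The last term has degree exactly $N$, and the other terms have degree at most $N-1$. By the choice of $N$, the integral of $phw$ over $[-1,1]$ is nonzero. But it is the integral of the derivative of a function that vanishes at both endpoints. This contradiction proves the lemma.
\end{proof}

\end{document}
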